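# Polynomial Path Following with D-Functions: A Characterization in the Separable Case and an Obstruction from Joint Convexity

Claude

*Autonomous unpublished manuscript*

**Abstract.** On a linear program, proximal minimization with a D-function determines a path along which the objective tends to its optimal value. We ask when this path can be followed by a number of line segments polynomial in the binary length of the program. For a separable function $\sum_j\varphi(x_j)$ with $\varphi''>0$, and for programs scaled into a fixed box, this is possible if and only if $-s\varphi'(s)$ stays between two powers of $\log(1/s)$ as $s\to0$. Under a standard bound on $\varphi'''$, the same condition gives an algorithm with polynomially many proximal iterations and one Newton step in each. Some Bregman functions that are finite on the boundary meet the condition. We also construct polytopes of polynomial size on which every jointly convex D-function, separable or not, has a path from the center that requires exponentially many segments for some objective. The lower bounds concern methods that follow the path.

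**Key Words.** Proximal minimization, Bregman functions, linear programming, path following, polynomial complexity.

## 1. Introduction

Consider the linear program

$$\min\ \langle q,x\rangle,\qquad \text{s.t. } x\in X=\{x\in\mathbb R^n\mid Ax=h,\ x\ge0\}.\tag{1}$$

Given a strictly convex auxiliary function $f$, put

$$D_f(x,y)=f(x)-f(y)-\langle\nabla f(y),x-y\rangle .$$

The proximal minimization algorithm with D-functions (PMD) of Censor and Zenios (Ref. 1) chooses parameters $c(t)>0$ and computes

$$x(t+1)=\arg\min_{x\in X}\{\langle q,x\rangle+[1/c(t)]D_f(x,x(t))\}.\tag{2}$$

One motivation for (2) was Eriksson's proposal (Ref. 2) to solve (1) through a sequence of entropy problems. Convergence is proved in Ref. 1; see also Chen and Teboulle (Ref. 3). Ref. 1 also raises two further questions: whether efficient algorithms result, and which other auxiliary functions are useful.

Counting the iterations (2) does not answer these questions, since one iteration with a huge parameter nearly solves (1). The cost lies in passing from one subproblem to the next. As long as the iterates are positive, they lie on the *proximal path*

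$$p(\sigma)=\arg\min_{x\in X}\{\sigma\langle q,x\rangle+D_f(x,x(0))\},\qquad\sigma\ge0,\tag{3}$$

as shown by Iusem, Svaiter, and da Cruz Neto (Ref. 4). We therefore ask for which $f$ this path can be followed in polynomially many steps.

For the logarithmic barrier, polynomial path following is due to Renegar (Ref. 5). Nesterov and Nemirovskii (Ref. 6) showed that being a self-concordant barrier with a polynomial parameter is sufficient. For inverse barriers, den Hertog, Roos, and Terlaky (Ref. 7) obtained upper bounds that are not polynomial. For the entropy, Refs. 8–9 estimate how fast the path approaches the optimal set as $\sigma$ grows.

Our main result, Theorem 3.1, is a necessary and sufficient condition for separable $f$. It implies that a separable function whose paths can always be followed polynomially reproduces the classical logarithmic central path, up to polynomial factors in each coordinate. Theorem 4.1 drops separability. It shows that joint convexity of $D_f$, which is Assumption A4 of Ref. 1, excludes polynomial path following, even if $f$ is designed for the feasible set.

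The closest earlier lower bounds are of three kinds. Refs. 10–12 show that path following with logarithmic or general self-concordant barriers is not *strongly* polynomial. Those examples have very long coefficients and are compatible with bounds polynomial in the binary length. Deza, Nematollahi, and Terlaky (Ref. 13) bend the logarithmic path with exponentially many redundant constraints. Gärtner, Jaggi, and Maria (Ref. 14) and Mairal and Yu (Ref. 15) find exponentially many breakpoints in two particular piecewise linear regularization paths. We know of no earlier characterization of the admissible functions.

Several ideas are borrowed. Unequal weights bend the path in Ref. 13; here the function $f$ itself supplies them. Our basic polytope is a deformed product with a large shadow (Ref. 16), related to the folding construction of Ref. 17. Ref. 14 uses such a polytope to force a long regularization path. Counting segments in a wide neighborhood follows Refs. 10–11, and the Newton analysis follows the pattern of Refs. 5–6.

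## 2. Proximal Paths and the Newton PMD Algorithm

In Sections 2 and 3, a *program* is a problem (1) with rational data and $q\ne0$, such that $X\subseteq[0,2]^n$ and $X$ contains a positive vector. Its *size* is the total binary length of its data. The starting point is $x(0)=\mathbf 1=(1,\dots,1)$, and the program is *centered* if $\mathbf 1\in X$.

Linear programming reduces polynomially to centered programs. It suffices to solve systems $Ax=h$, $x\ge0$, and after scaling we may look for a solution in $[0,2]^n$ (Ref. 18). We then minimize $u$ subject to

$$Ax+u(h-A\mathbf 1)=h,\qquad (x,u)\in[0,2]^{n+1},$$

with slack variables for the upper bounds.

Let $\varphi$ be twice continuously differentiable on $(0,\infty)$, with $\varphi''>0$. Define $\varphi(0)$ as a limit. The value $+\infty$ is allowed, so barriers are included. Affine terms do not affect $D_f$, and we normalize $\varphi(1)=\varphi'(1)=0$. Put

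$$f(x)=\sum_{j}\varphi(x_j)=D_f(x,\mathbf 1),\qquad w(s)=-s\varphi'(s).$$

On $(0,1)$, $w$ is positive and $|\varphi'|$ is decreasing. Let

$$\Delta(\sigma)=\langle q,p(\sigma)\rangle-\min_{x\in X}\langle q,x\rangle .$$

The minimizer in (3) is unique. It is therefore continuous in $\sigma$, by compactness of $X$ and lower semicontinuity of $f$. The gap $\Delta$ is nonincreasing, and it tends to zero because positive vectors are dense in $X$. Directly from (3),

$$D_f(p(\sigma),x(0))\le D_f(x,x(0))\quad\text{if }x\in X,\ \langle q,x\rangle\le\langle q,p(\sigma)\rangle.\tag{4}$$

This projection property is the starting point of the convergence proof in Ref. 1, and it is the basis of our lower bounds.

If $\varphi'(0+)=-\infty$, then $p(\sigma)>0$ and

$$\nabla f(p(\sigma))+\sigma q\ \perp\ \ker A.\tag{5}$$

Summing the optimality conditions of (2) then gives $x(t)=p(\sigma_t)$ for $t\ge1$, where $\sigma_t=c(0)+\dots+c(t-1)$. If $\varphi'(0+)$ is finite, $p$ is still the curve described by $x(1)$ as $c(0)$ varies.

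**Definition 2.1.** Vectors $x,z\ge0$ are *$(M,\varepsilon)$-close* if

$$x_j+\varepsilon\le M(z_j+\varepsilon),\qquad z_j+\varepsilon\le M(x_j+\varepsilon),\qquad\forall j.$$

Let $\operatorname{seg}(M,\varepsilon)$ be the least number of segments in $X$ such that every $p(\sigma)$ with $\Delta(\sigma)\ge\varepsilon$ is $(M,\varepsilon)$-close to a point of one of them.

**Definition 2.2.** The function $\varphi$ is *polynomially traceable* on a class of programs if there is a $\kappa$ such that, for all large $L$, each program of the class with size at most $L$ satisfies

$$\operatorname{seg}(L^\kappa,2^{-L})\le L^\kappa .$$

This is a weak requirement. Coordinates may be wrong by polynomial factors, coordinates below $2^{-L}$ are disregarded, and the segments need not be computable.

**Definition 2.3.** The function $\varphi$ is *nearly logarithmic* if, for some $\kappa>0$ and all small $s>0$,

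$$[\log(1/s)]^{-\kappa}\le w(s)\le[\log(1/s)]^{\kappa}.\tag{6}$$

The next assumption is of a type familiar in separable convex programming (Ref. 19). It is used only where stated.

**Assumption B1.** $\varphi$ is three times continuously differentiable, and $s|\varphi'''(s)|\le\beta\varphi''(s)$ on $(0,2]$ for some $\beta\ge1$.

It implies that $\varphi''(s')/\varphi''(s)$ lies between $(s'/s)^{\beta}$ and $(s'/s)^{-\beta}$. In particular, $\varphi(s)\le\varphi''(1)s^{-\beta}$ on $(0,1]$.

When (5) holds, the subproblem (2) amounts to minimizing $f(x)+\sigma_{t+1}\langle q,x\rangle$ over $X$. For a centered program, the *Newton PMD algorithm* takes one Newton step on each subproblem.

**Initialization.** $z(0)=\mathbf 1$, $\sigma_0=0$.

**Iterative Step.** Put $\sigma_{t+1}=\sigma_t+c(t)$ and

$$z(t+1)=z(t)+\arg\min_{y\in\ker A}\{\langle\nabla f(z(t))+\sigma_{t+1}q,y\rangle+\tfrac12\langle\nabla^2f(z(t))y,y\rangle\}.\tag{7}$$

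## 3. Complexity Analysis in the Separable Case

Propositions 3.1 and 3.2 describe a polytope and count the segments needed to pass near its vertices. Proposition 3.3 forces the path to do so when $w$ takes two very different values. Propositions 3.4 and 3.5 give the upper bounds. The characterization is Theorem 3.1.

Fix an integer $d\ge7$, and put

$$N=2^d,\qquad m=2d+2,\qquad\eta=N^{-7}.$$

For $g=(g_0,\dots,g_d)$, let $\ell_1,\dots,\ell_m$ be the affine functions

$$2g_{j-1}-g_j,\quad 2-2g_{j-1}-g_j\quad(1\le j\le d),\qquad g_d,\qquad 1-g_d .$$

Let $\tau(s)=\min\{2s,2-2s\}$, and define

$$C(g)=\sum_{j=0}^d8^{-j}g_j,\qquad v^k=\big(k/N,\ \tau(k/N),\dots,\tau^d(k/N)\big),\quad 0\le k\le N,$$

where $\tau^j$ is the $j$th iterate of $\tau$. Note that $v^0=0$ and $0\le\ell_i(v^k)\le2$.

**Proposition 3.1.**

(i) If $k\ne l$, there is an $i$ with $\ell_i(v^k)=0$ and $\ell_i(v^l)\ge1/N$.

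(ii) If $\theta\ge0$ and $\ell_i(g)\ge-\theta$ for all $i$, then $g\in[-\theta,1+\theta]^{d+1}$ and $\ell_i(g)\le2+3\theta$.

(iii) If also $g_0\le k/N+\theta$, then $C(g)\le C(v^k)+2\theta$. If in addition $C(g)\ge C(v^k)$, then $\|g-v^k\|_\infty\le4N^3\theta$.

(iv) $C(v^k)-C(v^{k-1})\ge2/(3N)$.

**Proof.** (i) The last coordinate of $v^k$ is 0 or 1. For each $j$, one of the two functions linking $g_{j-1}$ to $g_j$ vanishes at $v^k$. Hence the functions vanishing at $v^k$ determine its coordinates, from the last to the first. One of them is therefore positive at $v^l$, and its value is a multiple of $1/N$.

(ii) The last two functions bound $g_d$. If $g_j\ge-\theta$, the two linking inequalities give $-\theta\le g_{j-1}\le1+\theta$. The bound on $\ell_i$ follows.

(iii) Put $e_0=k/N-g_0$ and $e_j=\tau(g_{j-1})-g_j$ for $j\ge1$. All $e_j$ are at least $-\theta$. Since $\tau$ is 2-Lipschitz,

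$$v_0^k-g_0=e_0,\qquad v^k_j-g_j=e_j+t_j(v^k_{j-1}-g_{j-1}),\quad|t_j|\le2.$$

Solving this recursion gives

$$C(v^k)-C(g)=\sum_{j=0}^d8^{-j}\mu_je_j,\qquad|\mu_j-1|\le\sum_{i\ge1}4^{-i}=\tfrac13.\tag{8}$$

The right-hand side is at least $-32\theta/21$, which proves the first claim. If it is nonpositive, then $\sum_j8^{-j}(e_j+\theta)\le16\theta/7$, and so $\sum_j8^{-j}|e_j|\le4\theta$. Therefore,

$$|v^k_j-g_j|\le\sum_{i\le j}2^{j-i}|e_i|\le4\cdot8^d\,\theta .$$

(iv) Apply (8) to $g=v^{k-1}$, for which $e_0=1/N$ and the other $e_j$ vanish. □

**Proposition 3.2.** Let $\zeta>0$, $0<\varepsilon\le\zeta\eta$, and $J\subseteq\{0,\dots,N\}$. Suppose that, for each $k\in J$, the path has a point $x^k$ with gap at least $\varepsilon$ whose coordinates $1,\dots,m$ satisfy

$$|x^k_i/\zeta-\ell_i(v^k)|\le26N^{-4}.\tag{9}$$

Then $\operatorname{seg}(N,\varepsilon)\ge|J|/2$.

**Proof.** Suppose that one segment in $X$ contains points $(N,\varepsilon)$-close to three of the $x^k$. One of these points, say $z^k$, is a convex combination of the other two. Hence $z^k\ge z^l/2$ for one of the other two, $z^l$. By closeness,

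$$x^l_i+\varepsilon\le2N^2(x^k_i+\varepsilon),\qquad\forall i.$$

With $i$ from Proposition 3.1(i), this gives $N^{-1}-26N^{-4}\le54N^{-2}$, which is false for $N\ge128$. Thus, each segment serves at most two indices. □

**Proposition 3.3.** There is an absolute constant $\kappa_0$ with the following property. Let $a,b$ be integer powers of $1/2$ such that

$$a\le N^{-8},\qquad b\le1/2,\qquad w(b)\ge N^{16}w(a),\tag{10}$$

and let $L\ge[\log_2(1/(ab))]^{\kappa_0}$. Then some program with $2d+3$ variables and size at most $L$ has

$$\operatorname{seg}(N,2^{-L})\ge(N-1)/2.\tag{11}$$

If Assumption B1 holds and $d$ exceeds a constant depending on $\varphi$, then (11) also holds for a centered program with $4d+8$ variables and size at most $L$.

**Proof.** We first estimate $f$ on a scaled copy of the polytope, and then construct the two programs.

*Step 1.* Define an injective affine map $\hat x$ by

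$$\hat x_0(g)=b(3-g_0)/4,\qquad\hat x_i(g)=a[1+\ell_i(g)/\eta],\quad1\le i\le m.$$

Let $u_0=\min\{a,b/4\}$ and $r\in[0,u_0]^{m+1}$. Put $y^k=\hat x(v^k)+r$, and consider any $x=\hat x(g)+r\ge0$. Then $\ell_i(g)\ge-2\eta$ for all $i$.

We have $0<y_0^k\le b$, so

$$H:=b|\varphi'(y^k_0)|/4\ge w(b)/4.$$

For $i\ge1$, we have $a\le y_i^k\le1$, so $|\varphi'(y_i^k)|\le w(a)/a$. Also $|x_i-y_i^k|\le3a/\eta$, by Proposition 3.1(ii). The gradient inequality at $y^k$ gives

$$f(x)-f(y^k)\ge H(g_0-k/N)-3m\,w(a)/\eta\ge H(g_0-k/N-2\eta).\tag{12}$$

The last inequality uses only $6m\le N$ and $w(b)\ge N^{15}w(a)$.

Suppose now that

$$C(g)=C(v^k),\qquad f(x)\le f(y^k).\tag{13}$$

By (12), $g_0\le k/N+2\eta$. Proposition 3.1(iii) gives $\|g-v^k\|_\infty\le8N^3\eta$. With $\zeta=a/\eta$, it follows that

$$|x_i/\zeta-\ell_i(v^k)|\le24N^3\eta+2\eta .$$

Thus, (13) implies (9).

*Step 2.* Take $r=0$. Let $X$ consist of the nonnegative vectors $\hat x(g)$, and minimize $-C(g)$. By Proposition 3.1(ii), $X\subseteq[0,1]^{m+1}$, and $y^0\in X$ is positive. Eliminating $g$ gives a program of size polynomial in $\log_2(1/(ab))$.

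Write $p(\sigma)=\hat x(g(\sigma))$. Since $f(p(0))\le f(y^0)$, (12) gives $g_0(0)\le2\eta$. Hence $C(g(0))\le4\eta<C(v^1)$. Since $y^N$ is feasible, the limit of $C(g(\sigma))$ is at least $C(v^N)$.

By continuity, $C(g(\sigma))$ takes each value $C(v^k)$, $1\le k\le N-1$. At such a point, (4) gives (13), and the gap is at least $2/(3N)$. Proposition 3.2 yields (11).

*Step 3.* For the centered program, take the variables

$$u,\qquad x=\hat x(g)+u[\mathbf 1-\hat x(0)],\qquad 2-u,\qquad 2\cdot\mathbf 1-x,$$

and require all of them to be nonnegative. They all equal 1 at $g=0$, $u=1$. The objective is $u-\rho C(g)$, with $\rho>0$ chosen below.

The auxiliary function is now $\psi(u)+\sum_j\psi(x_j)$, where $\psi(s)=\varphi(s)+\varphi(2-s)$. On $(0,1/2]$,

$$w(s)\le-s\psi'(s)\le\big[1+\varphi'(2)/|\varphi'(1/2)|\big]\,w(s).$$

For large $d$, Step 1 therefore applies to $\psi$ on each slice with fixed $u\le u_0$, with $r=u[\mathbf 1-\hat x(0)]$.

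Put $\Phi=(m+2)\psi(u_0/4)$ and $\sigma^\circ=4\Phi/u_0$. Let $\rho$ be the largest integer power of $1/2$ such that

$$\rho\le au_0/2,\qquad\rho\le\eta\,w(b)/(8\sigma^\circ).$$

Assumption B1 and the bound $w(b)\ge b|\varphi'(1/2)|$ give $\log(1/\rho)=O(\log(1/(ab)))$, with a constant depending on $\varphi$. For large $d$, the size is thus as claimed.

At the feasible point $g=0$, $u=u_0/4$, the auxiliary function is at most $\Phi$. Comparison with this point shows that the objective at $p(\sigma)$ is at most $u_0/2$ for $\sigma\ge\sigma^\circ$. On the whole feasible set, $\ell_i(g)\ge-3\eta/a$, and so $|C(g)|\le1/a$. It follows that $u(\sigma)\le u_0$ for all $\sigma\ge\sigma^\circ$.

At $\sigma=\sigma^\circ$, compare the path point with the point $g=0$ of the same slice. By (12),

$$H(g_0-2\eta)\le\sigma^\circ\rho\,C(g)\le2\sigma^\circ\rho\le\eta H.$$

Thus $g_0\le3\eta$, and $C(g)\le6\eta<C(v^1)$.

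The optimal value is at most $-\rho C(v^N)$, and $u\ge0$. Hence $\liminf C(g(\sigma))\ge C(v^N)$, and each value $C(v^k)$, $1\le k\le N-1$, is taken at some $\sigma>\sigma^\circ$. Applying (4) within the slice gives (13) for $\psi$. The gap there is at least $2\rho/(3N)$. Proposition 3.2 again yields (11). □

In the next two propositions, $R\ge1$ is a fixed constant, the program has size at most $L$, $L$ is large, and $\bar\sigma=2^{(R+1)L}$. Implied constants depend only on $\varphi$ and $R$.

**Proposition 3.4.** Let $\varphi$ be nearly logarithmic. There are $\delta=2^{-O(L)}$ and $M=L^{O(1)}$ such that the following hold.

(i) For $0\le\sigma\le\bar\sigma$, all coordinates of $p(\sigma)$ are at least $\delta$, and $\sigma\Delta(\sigma)\le nB$, where

$$B=\max_{\delta\le s\le2}s|\varphi'(s)|=L^{O(1)}.$$

(ii) $\operatorname{seg}(M,2^{-L})=O(L)$.

(iii) For $0\le\sigma\le\bar\sigma$, $p(\sigma)$ is $(M,0)$-close to the maximizer of $\sum_j\log x_j$ over $\{x\in X\mid\langle q,x\rangle=\langle q,p(\sigma)\rangle\}$.

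**Proof.** By (6), $\varphi'(0+)=-\infty$. Write $p=p(\sigma)$. Then (5) gives

$$\sum_j\varphi'(p_j)(p_j-x_j)=\sigma\langle q,x-p\rangle,\qquad\forall x\in X.\tag{14}$$

(i) By Cramer's rule, an average of at most $n$ vertices gives an $x\in X$ with all $x_j\ge2^{-O(L)}$. For this $x$, each term in (14) is at least $\varphi'(x_j)(p_j-x_j)\ge-2^{O(L)}$, and the sum is at most $2^{O(L)}$. Therefore, $|\varphi'(p_j)|\le2^{O(L)}$ whenever $p_j\le x_j/4$. Since $|\varphi'(s)|\ge s^{-1/2}$ for small $s$, we obtain $p_j\ge\delta=2^{-O(L)}$. We take $\delta\le1/2$. The bound on $B$ follows from (6).

For arbitrary $x\in X$, each term in (14) is at least $-B$. For $p_j\le1$, this follows from $x_j\ge0$. For $p_j>1$, it follows from $x_j-p_j\le p_j$. An optimal $x$ now gives $\sigma\Delta(\sigma)\le nB$.

(ii) If the sum in (14) is at most $2nB$, then each term is at most $3nB$. For $p_j\le1/2$, the $j$th term equals $w(p_j)(x_j/p_j-1)$. For $p_j>1/2$, we have $x_j\le4p_j$. Thus,

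$$\sigma\langle q,x-p\rangle\le2nB\ \Longrightarrow\ x\le Mp,\qquad M=4+3nB\Big/\min_{[\delta,1/2]}w=L^{O(1)}.\tag{15}$$

By (i), the premise holds for $x=p(\sigma')$ whenever $\sigma,\sigma'\le\bar\sigma$ are within a factor 2 of each other. It holds for every $x\in X$ when $\sigma\le nB/\|q\|_1$. Hence $[0,\bar\sigma]$ splits into $O(L)$ intervals, on each of which any two path points are $(M,0)$-close. Finally, $\Delta(\bar\sigma)<2^{-L}$.

(iii) Let $y$ be the maximizer. By (15), $y\le Mp$. Its optimality condition gives $\sum_jp_j/y_j=n$, so $p\le ny\le My$. □

**Proposition 3.5.** Let $\varphi$ be nearly logarithmic and satisfy Assumption B1, and let the program be centered. Put

$$\mu=\min_{[\delta,2]}s^2\varphi''(s),\qquad\nu=1+\frac n\mu\max_{[\delta,2]}\frac{\varphi'(s)^2}{\varphi''(s)},\qquad\alpha=\frac1{100\beta},\qquad\sigma_*=\frac{\mu}{2\|q\|_1}.$$

Run (7) with

$$c(t)=\alpha\max\{\sigma_t,\sigma_*\}/(4\sqrt\nu),$$

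shortening the last step so that $\sigma_T=\bar\sigma$. Then

$$T=O(\sqrt\nu\,L)\le\sqrt n\,L^{O(1)}.$$

Each $z(t)$ is feasible and, for $t<T$, is $(2,0)$-close to $p(\sigma)$ throughout $[\sigma_t,\sigma_{t+1}]$. The objective at $z(T)$ is within $2^{-RL}$ of the optimum.

**Proof.** *Step 1.* For $1<Q\le1/(2s)$, Assumption B1 gives

$$w(s)-w(Qs)/Q=s\int_s^{Qs}\varphi''\le Q^{\beta+1}s^2\varphi''(s).$$

Take $Q=[\log(1/s)]^{2\kappa+1}$, with $\kappa$ from (6). For small $s$, the left-hand side is at least $\frac12[\log(1/s)]^{-\kappa}$. Hence $\mu\ge L^{-O(1)}$ and

$$\nu\le1+nB^2/\mu^2\le nL^{O(1)}.$$

Since $\sigma_*\ge2^{-O(L)}$, the bound on $T$ follows.

*Step 2.* Define

$$\|y\|_\sigma^2=\mu^{-1}\sum_j\varphi''(p_j(\sigma))\,y_j^2,$$

so that $|y_j|/p_j(\sigma)\le\|y\|_\sigma$. The path is differentiable, by (5) and the implicit function theorem. For $\sigma>0$,

$$\mu\|\dot p\|_\sigma^2=-\langle q,\dot p\rangle=\langle\nabla f(p),\dot p\rangle/\sigma .$$

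The middle expression is at most $2\|q\|_1\|\dot p\|_\sigma$. By the Cauchy–Schwarz inequality, the last is at most $\mu\sqrt\nu\,\|\dot p\|_\sigma/\sigma$. Thus $\|\dot p\|_\sigma\le\sqrt\nu/\max\{\sigma,\sigma_*\}$, and

$$\int_{\sigma_t}^{\sigma_{t+1}}\|\dot p\|_\sigma\,d\sigma\le\alpha/4.\tag{16}$$

On this interval, each $\log p_j$ varies by at most $\alpha/4$. By Assumption B1, the norms $\|\cdot\|_\sigma$ differ there by a factor of at most 2.

*Step 3.* We show by induction that $\|z(t)-p(\sigma_t)\|_{\sigma_t}\le\alpha/4$. This holds for $t=0$, and it implies $z(t)>0$, hence $z(t)\in X$. By (16), it also implies

$$\|z(t)-p(\sigma)\|_\sigma\le\alpha,\qquad\sigma_t\le\sigma\le\sigma_{t+1},$$

which gives the asserted closeness.

Write $p=p(\sigma_{t+1})$ and $G=\nabla^2f(z(t))$. Let $\bar G$ be the average of $\nabla^2f$ over $[p,z(t)]$. Both matrices lie between $0.99\nabla^2f(p)$ and $\nabla^2f(p)/0.99$. By (5) and (7),

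$$\langle G(z(t+1)-p),y\rangle=\langle(G-\bar G)(z(t)-p),y\rangle,\qquad\forall y\in\ker A.$$

Taking $y=z(t+1)-p$ gives $\|z(t+1)-p\|_{\sigma_{t+1}}\le0.03\alpha$. This completes the induction.

Finally, (14) gives $\langle q,z(T)-p(\bar\sigma)\rangle\le nB/\bar\sigma$. The gap at $z(T)$ is thus at most $2nB/\bar\sigma\le2^{-RL}$. □

For a sufficiently large absolute constant $R$, this accuracy permits rounding to an optimal vertex (Ref. 18). We can now prove the characterization.

**Theorem 3.1.** For every $\varphi$ as in Section 2, the following are equivalent:

(a) $\varphi$ is polynomially traceable on the class of all programs;

(b) $\varphi$ is nearly logarithmic.

Under Assumption B1, they are also equivalent to each of the following:

(c) $\varphi$ is polynomially traceable on the class of centered programs;

(d) for all large $L$ and every centered program of size at most $L$, the parameters in (7) can be chosen so that $\Delta(\sigma_T)<2^{-L}$ for some $T\le L^{O(1)}$, with each $z(t)$, $t<T$, feasible and $(2,0)$-close to $p(\sigma)$ on $[\sigma_t,\sigma_{t+1}]$.

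**Proof.** Proposition 3.4 shows that (b) implies (a). Under Assumption B1, Proposition 3.5 shows that (b) implies (d), and (d) plainly implies (c). It remains to derive (b) from (a), or from (c) and Assumption B1. The argument is the same in both cases.

Let $\kappa\ge1$ be as in Definition 2.2, and write $w_\lambda=w(2^{-\lambda})$. For a large integer $\lambda$, put $L=\lceil(2\lambda)^{\kappa_0}\rceil$. Let $N=2^d$ be the least power of 2 exceeding $2L^\kappa+1$. Then $N^{16}\le\lambda^{\kappa_1}$ for a constant $\kappa_1$, and $8d\le\sqrt\lambda$.

Suppose that (10) held for some $a,b\ge2^{-\lambda}$. Proposition 3.3 would give a program of the class, of size at most $L$, with

$$\operatorname{seg}(L^\kappa,2^{-L})\ge\operatorname{seg}(N,2^{-L})>L^\kappa,$$

contrary to the hypothesis. Therefore,

$$w(b)<\lambda^{\kappa_1}w(a)\tag{17}$$

for all integer powers $a,b$ of $1/2$ with $2^{-\lambda}\le a\le N^{-8}$ and $2^{-\lambda}\le b\le1/2$.

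The choice $a=2^{-\lambda}$, $b=1/2$ gives $w_\lambda>\lambda^{-\kappa_1}w_1$. The choice $a=N^{-8}$, $b=2^{-\lambda}$ gives

$$w_\lambda<\lambda^{\kappa_1}\max_{1\le j\le\sqrt\lambda}w_j .$$

By induction on $\lambda$, this implies $w_\lambda\le K\lambda^{2\kappa_1}$, where $K$ is chosen to cover the finitely many small values of $\lambda$.

For $2^{-\lambda-1}\le s\le2^{-\lambda}$, monotonicity of $\varphi'$ gives $w_\lambda/2\le w(s)\le2w_{\lambda+1}$. This proves (6). □

## 4. Jointly Convex D-Functions

In Section 3, the function is fixed before the program. One might hope to escape the lower bound by weighting the coordinates, adding redundant constraints, or using a nonseparable function fitted to the feasible set. We show that this is impossible under joint convexity.

In this section, the feasible set is a full-dimensional polytope $Y\subset\mathbb R^n$ given by inequalities. The path is defined by (3), with $Y$ in place of $X$, and Definition 2.1 is applied to the vectors of slacks. As in Ref. 1, $f$ is continuous and strictly convex on $Y$, and twice continuously differentiable in its interior.

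**Assumption B2.** For constants $\gamma>0$ and $K\ge1$,

$$\nabla^2f(\theta y+(1-\theta)z)\preceq K\theta^{\gamma-2}\nabla^2f(y),\qquad y\in\operatorname{int}Y,\ z\in Y,\ 0<\theta\le1.$$

This is a Hessian form of the triangle scaling property of Ref. 20. It remains true when $\gamma$ is decreased. If $D_f$ is jointly convex, then for interior points

$$D_f(\theta x+(1-\theta)z,\ \theta y+(1-\theta)z)\le\theta D_f(x,y).$$

Letting $x\to y$, and using continuity in $z$, gives Assumption B2 with $K=\gamma=1$.

**Theorem 4.1.** Let $d\ge7$, $n=d+2$, $0<\gamma\le1/2$, $K\ge1$, and $\Lambda=[n+\log(K/\gamma)]/\gamma$. There are a polytope $Y$ with

$$[-1/2,1/2]^n\subseteq Y\subseteq[-1,1]^n,$$

given by $2n^2$ inequalities, and $2n$ linear objectives, all with coefficients of $O(\Lambda)$ bits, and a number $\varepsilon_0=2^{-O(\Lambda)}$, with the following property. For every $f$ satisfying Assumption B2 on $Y$ with these constants, and every starting point $y^0\in\frac12Y$, one of the objectives has

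$$\operatorname{seg}(2^d,\varepsilon)\ge2^{d-3},\qquad 0<\varepsilon\le\varepsilon_0 .$$

In particular, a single polytope with $O(n)$-bit coefficients serves for all jointly convex $D_f$.

**Proof.** We place a thin copy of the polytope of Section 3 parallel to each coordinate axis. We then show that $f$ drives the path through one of the copies.

*Step 1.* Let $\delta$ be the largest integer power of $1/2$ for which

$$\omega:=15Kn^2(2\delta)^\gamma/\gamma\le\eta/(72K).$$

Then $\log(1/\delta)=O(\Lambda)$. Put $\zeta=\delta/16$, $\rho=\delta\zeta\eta$, and $\varepsilon_0=\rho/(2N)$. With indices taken modulo $n$, define

$$u^j(y)=1-y_{j+1},\qquad g^j(y)=\big(\tfrac12+y_j,\ y_{j+2}/\delta,\ \dots,\ y_{j+d+1}/\delta\big).$$

Let $Y$ be the part of $[-1,1]^n$ where

$$u^j(y)+\zeta\,\ell_i(g^j(y))\ge0,\qquad1\le i\le m,\quad1\le j\le n.\tag{18}$$

On the cube, $|\ell_i(g^j)|\le4/\delta$ and $|C(g^j)|\le1/\delta$. The $j$th group in (18) therefore holds strictly whenever $y_{j+1}<3/4$. In particular, $Y\supseteq[-1/2,1/2]^n$.

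The objectives are $u^j-\rho C(g^j)$, together with those obtained on replacing $\frac12+y_j$ by $\frac12-y_j$ in $g^j$. This replacement only interchanges two inequalities of the $j$th group.

*Step 2.* Write $G=\nabla^2f$ and $F=D_f(\cdot,y^0)$. Assumption B2 gives

$$G(ty)\preceq K(1-t)^{\gamma-2}G(0),\qquad y\in Y,\ 0\le t<1.\tag{19}$$

Thus $G(0)\ne0$, by strict convexity. Multiplying $f$ by a positive constant only reparametrizes the path. We may therefore assume that the largest diagonal entry of $G(0)$ is $G_{jj}(0)=1$. Fix this $j$. Applying Assumption B2 to $0=\frac13y+\frac23(-y/2)$ gives

$$G_{jj}(y)\ge1/(9K),\qquad y\in\operatorname{int}Y.\tag{20}$$

Integrating (19) along rays gives $\|\nabla f(ty)-\nabla f(0)\|_1\le2Kn^2(1-t)^{\gamma-1}$. Since $y^0\in\frac12Y$,

$$\|\nabla F(ty)\|_1\le6Kn^2(1-t)^{\gamma-1}.$$

Let $y,y'\in Y$ with $\|y-y'\|_\infty\le2\delta$. Integrating along the broken line through $y$, $(1-2\delta)y$, $(1-2\delta)y'$, and $y'$, we obtain

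$$|F(y)-F(y')|\le\omega.\tag{21}$$

For $|s|\le2/3$, let $\bar y(s)$ have $j$th coordinate $s$, $(j+1)$st coordinate $1-\delta$, and all other coordinates zero. These points are interior to $Y$. By (20), $\chi(s)=F(\bar y(s))$ satisfies $\chi''\ge1/(9K)$.

Assume that $\chi'(0)\ge0$. In the other case, reverse $s$ and use the reflected objective. Then

$$\chi'(s)\ge1/(36K),\qquad1/4\le s\le2/3.\tag{22}$$

*Step 3.* Drop the superscript $j$, and use the objective $u-\rho C(g)$. Let $\hat y^k$ be the point with $u=0$ and $g=v^k$. It belongs to $Y$, since it satisfies the $j$th group in (18) and all its coordinates except the $(j+1)$st are at most $1/2$.

The objective is positive at $y^0$, and its minimum is at most $-\rho C(v^N)$. For each $k$ with $3N/4\le k<N$, the path therefore has a point $p$ with the same objective value as $\hat y^k$. Its gap exceeds $\varepsilon_0$. At this point,

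$$0\le u=\rho[C(g)-C(v^k)]\le\zeta\eta .$$

Hence $C(g)\ge C(v^k)$, and (18) gives $\ell_i(g)\ge-\eta$ for all $i$.

By Proposition 3.1(ii), $p$ is within $2\delta$ of $\bar y(g_0-\frac12)$ in the maximum norm. Likewise, $\hat y^k$ is within $2\delta$ of $\bar y(k/N-\frac12)$. From (4) and (21),

$$\chi(g_0-\tfrac12)\le\chi(k/N-\tfrac12)+2\omega .$$

By (22), $g_0\le k/N+72K\omega\le k/N+\eta$. Proposition 3.1(iii) now gives $\|g-v^k\|_\infty\le4N^3\eta$. The slacks of the $j$th group in (18) thus satisfy (9). There are $N/4$ such indices $k$, and Proposition 3.2 completes the proof. □

## 5. Power Functions, a Polynomial Bregman Function, and Remaining Cases

Consider the family $\varphi''(s)=s^{\gamma-2}$, $\gamma\in\mathbb R$. It contains the quadratic function ($\gamma=2$), the entropy ($\gamma=1$), the logarithm ($\gamma=0$), and the inverse barriers ($\gamma<0$). Assumption B1 holds throughout, and

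$$w(s)=(s^\gamma-s)/(1-\gamma),$$

with $w(s)=s\log(1/s)$ for $\gamma=1$.

For $\gamma>0$, (10) holds with $b=1/2$ and $a=N^{-O(1)}$. For $\gamma<0$, it holds with $a=N^{-8}$ and $b=N^{-O(1)}$. Thus, for every $\gamma\ne0$ and all large $d$, some centered program with $4d+8$ variables and size $d^{O(1)}$ requires at least $(2^d-1)/2$ segments, even if coordinates may be wrong by a factor $2^d$. The sum of the variables is constant on these programs, so our normalization of $\varphi$ does not alter the path. The bound therefore applies to the inverse-barrier paths of Ref. 7.

For $0<\gamma\le2$, Theorem 4.1 also covers positively weighted sums of such terms over all the constraints and any redundant ones. The logarithmic barrier satisfies the inequality of Assumption B2 with $K=1$ and $\gamma=0$, so the borderline lies at the same exponent.

Polynomial path following does not require an infinite barrier. Define $\varphi$ by

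$$\varphi''(s)=\frac1s+\frac1{s^2\log^2(e+1/s)},\qquad\varphi(1)=\varphi'(1)=0.\tag{23}$$

The one-dimensional D-function satisfies $D_\varphi(0,s)=\int_0^st\varphi''(t)\,dt$, which is finite and tends to zero with $s$. Hence $f$ is continuous on the closed orthant and satisfies Assumption A2 of Ref. 1. Since $\varphi''(s)\ge1/s$, $D_f$ dominates the entropy D-function and inherits Assumptions A1 and A3 from it. Moreover, $\varphi'(0+)=-\infty$, so the iterates stay positive whenever the feasible set contains a positive vector. Thus $f$ is a Bregman function. The convergence proof of Ref. 1, which does not use joint convexity, applies to it.

For (23), Assumption B1 holds with $\beta=2$. Both $w(s)$ and $s^2\varphi''(s)$ are of order $\log^{-2}(1/s)$ near zero, so $\nu=O(nL^2)$ in Proposition 3.5. The Newton PMD algorithm with this function solves centered programs in $O(\sqrt n\,L^2)$ iterations. This is a count of Newton steps in exact arithmetic.

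Two matters are not settled here. First, our lower bounds do not apply to methods that skip parts of the path and solve the subproblems by other means. Second, for nonseparable functions, Theorem 4.1 gives an obstruction but not a characterization.
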